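# Deciding Horn linear constraints in Õ((m+n)n³b) bit operations, with an extension to a fixed number of integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn constraint is a disjunction of linear disequations and at most one weak linear inequality. Koubarakis, and independently Jonsson and Bäckström, showed that consistency of such constraints over the reals can be decided in polynomial time by solving a sequence of linear programs. We give a deterministic algorithm that decides consistency, and finds a solution if one exists, in $\tilde O((m+n)n^3b)$ bit operations. Here $n$ is the number of variables, $m$ the total number of disjuncts, and $b$ the bit length of the integer coefficients. Up to logarithmic factors, this is the usual bound for one fraction-free Gaussian elimination. For $m=O(n)$ it is $\tilde O(n^4b)$, whereas the earlier method with the fastest published linear programming algorithms gives about $n^{21/4}b^2$. We also show that consistency remains polynomial when a fixed number $k$ of the variables must be integers. The dependence on $m$ is then $m^{k+O(1)}$, and for $k\ge2$ the Strong Exponential Time Hypothesis rules out $m^{k-\varepsilon}$.

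*Keywords:* Linear constraints; Horn constraints; Consistency; Bit complexity; Mixed integer constraints

## 1. Introduction

Disjunctions of linear constraints occur in constraint programming, constraint databases and temporal reasoning. Their consistency problem is NP-complete in general. Lassez and McAloon [15] showed that it is polynomial for inequalities together with disjunctions of disequations. Koubarakis [14, Theorem 3.4] and Jonsson and Bäckström [11] extended this to *Horn constraints*, in which each disjunction may also contain one inequality. The underlying independence property was later studied in general form [4].

Bodirsky, Jonsson and von Oertzen [2] proved that the class is maximal over the reals: adding to linear programming any semilinear relation not definable by Horn constraints gives an NP-hard problem. Over the integers, Horn constraints are themselves NP-complete [14]; see [12] for tractable subclasses.

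The known algorithms for Horn constraints proceed in rounds. Each round uses linear programming to find the disequations that have become false, and this releases further inequalities. Even with a single affine hull computation per round, about $n$ linear programs may have to be solved one after another.

Consider the resulting cost when $m=O(n)$, and let $L=\tilde O(nb)$ bound the length of the subdeterminants. Interior point methods now solve a linear program in about $n^\omega L$ arithmetic operations [5, 24], where $\omega\le9/4$ is the matrix multiplication exponent [18]. For exact answers, the published analyses use numbers of about $L$ bits; see Ghadiri, Peng and Vempala [7]. Thus $n$ rounds cost about $n^{\omega+3}b^2$ bit operations. Cutting plane methods need about $nL$ iterations of $n^2$ operations each [10, 23]. Even if one run were shared among all rounds, in the spirit of [9], the same accounting would give $n^5b^2$. A strongly polynomial algorithm for linear programming has recently been announced [25]. It carries over to Horn constraints through the same rounds, but its operation count has degree 50.

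We prove the following.

- Over the reals, consistency can be decided and a solution found deterministically in $\tilde O((m+n)n^3b)$ bit operations (Theorems 4.1 and 4.2). No fast matrix multiplication is used. To match this bound with $n$ separate linear programs, one would have to solve each in $\tilde O((m+n)n^2b)$ bit operations, which is the worst-case size of one exact simplex tableau.
- For every fixed $k$, consistency with $k$ integer variables and any number of real variables can be decided in $m^{k+O(1)}$ times a polynomial in $n$ and $b$ (Theorem 5.1). The case $k=0$ is the theorem of [11, 14]. For $k\ge2$, the exponent of $m$ is optimal up to an additive constant under the Strong Exponential Time Hypothesis (Theorem 5.2).

The first algorithm never solves an intermediate linear program. For every disjunct it keeps an upper bound that stays valid when inequalities are released, and one potential function pays for all rounds together. A hierarchy of approximate tableaux allows long numbers to be handled only rarely.

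Several ingredients come from earlier work. The repeated halving of certified bounds follows Chubanov [3]. The insertion and deletion of rows follows Vaidya [21], and the weights are regularized $\ell_1$ Lewis weights [6]. The cutting plane method of [23] also combines a determinant potential with lazily updated rank-one corrections. The precision hierarchy is modelled on fast GCD algorithms [19], and its analysis uses iterative refinement and Wilkinson's growth argument [22]. Stability of inverse maintenance was studied in [7]. The integer algorithm adapts Lenstra's method [17]. Our claims concern Horn constraints; we do not claim the best bound for plain linear programming. The constants are large and have not been optimized.

Section 2 fixes notation and reduces the problem to estimating linear forms on a shrinking polytope. Section 3 gives the algorithm and proves it correct, and Section 4 counts its bit operations. Section 5 treats integer variables. Section 6 lists open questions.

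## 2. Preliminaries

**Definition 2.1.** An *atom* is a weak linear inequality or a linear disequation with integer coefficients. A *Horn constraint* is a nonempty disjunction of atoms, at most one of which is an inequality. It is *positive* if it contains an inequality and *negative* otherwise.

**Example 2.1.** The constraints $x_1\le0$, $x_j\ge0$ $(j\le n)$ and $x_j\ne0\vee x_{j+1}\le0$ $(j<n)$ force every variable to be zero. The inequality $x_{j+1}\le 0$ is released only after $x_j=0$ has been derived.

Throughout, $C$ is a set of Horn constraints with $n$ variables and $m$ occurrences of atoms. All coefficients and constant terms are less than $2^b$ in absolute value. The notation $\tilde O$ hides powers of $\log(2mnb)$. We count bit operations on a random access machine with logarithmic cost, so arithmetic on $p$-bit numbers costs $\tilde O(p)$. We write $\preceq$ for the semidefinite order and $\|u\|_X=(u^TXu)^{1/2}$, and use the same norm notation for rows.

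We use the following fact [15].

> **(F)** A nonempty convex set is not covered by finitely many hyperplanes, none of which contains it.

In Sections 2–4 we make $C$ homogeneous. Multiply each constant term by a new variable $x_0$, and add the two constraints $x_0\ge0$ and $x_0\ne0$. This preserves consistency. Put $d=n+2$ and $M=d+m+2$, and number the atoms $d+1,\dots,M$. Atom $i$ now reads $c_ix\ge0$ or $c_ix\ne0$, with $c_i\in\mathbb Z^{n+1}$.

**Definition 2.2.** For a set $I$ of inequality atoms, let $K(I)=\{x: c_jx\ge0\text{ for }j\in I\}$. Atom $i$ *vanishes on* $I$ if $c_ix=0$ for all $x\in K(I)$.

The next lemma is the logical content of the algorithms in [11, 14].

**Lemma 2.1.** *Suppose that $K(I)$ contains every solution of $C$.*

*(a) Suppose that all disequations of some constraint vanish on $I$. If the constraint is negative, $C$ is inconsistent. If it is positive, every solution satisfies its inequality.*

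*(b) If every constraint has its inequality in $I$ or has a disequation that does not vanish on $I$, then $C$ is consistent.*

**Proof.** Part (a) is immediate. For (b), apply (F) to $K(I)$. □

Set
$$b_1=b+\lceil\log_2(n+1)\rceil+1,\qquad L=db_1,\qquad q=c_0(L+\lceil\log_2M\rceil),\qquad N=Mq,$$
where $c_0$ is a large absolute constant. The constants in $O(\cdot)$ in Section 3 do not depend on $c_0$. We may therefore assume that $N$ exceeds any given constant, and that $2^{q-6L}$ exceeds each of the fixed powers of $N$ that arise.

We have $\|c_i\|_1\le2^{b_1-1}$. Hence every minor formed from the rows $c_i$ and unit rows is at most $2^{L-b_1}$ in absolute value.

Let $A$ be the $M\times d$ matrix whose rows $a_1,\dots,a_d$ are the unit rows and whose other rows are
$$a_i=(2^{-b_1}c_i,\ 2^{-q}).$$
Each row has $\ell_1$ norm at most 1, and each entry is a multiple of $2^{-q}$. Define
$$P(I)=\{u\in\mathbb R^d:\|u\|_\infty\le1,\ a_ju\ge0\text{ for }j\in I\},\qquad \rho_i(I)=\max_{u\in P(I)}|a_iu| .$$

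**Lemma 2.2.** *(a) $2^{-q}\le\rho_i(I)\le1$ for every row $i$.*

*(b) If atom $i$ does not vanish on $I$, then $\rho_i(I)\ge2^{-L}$.*

*(c) If atom $i$ vanishes on $I$, then $\rho_i(I)\le2^{L-q}$.*

**Proof.** (a) The set $P(I)$ contains $(0,1)$, and also $(2^{-q}e,1)$ for every unit vector $e\in\mathbb R^{n+1}$.

(b) Some vertex $x$ of $K(I)\cap[-1,1]^{n+1}$ has $c_ix\ne0$. By Cramer's rule, $|c_ix|\ge2^{b_1-L}$. Take $u=(x,0)$.

(c) By the theorems of Farkas and Carathéodory, each of $\pm c_i$ is a nonnegative combination of at most $n+1$ independent rows $c_j$ with $j\in I$. By Cramer's rule the coefficients are at most $2^{L-b_1}$. If $u=(x,u_d)\in P(I)$, then $2^{-b_1}c_jx\ge-2^{-q}$ for $j\in I$. Hence $|a_iu|\le((n+1)2^{L-b_1}+1)2^{-q}\le2^{L-q}$. □

## 3. Deciding consistency

The algorithm keeps a growing set $I$ of inequalities, and for every row an integer $k_i\ge0$ such that
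$$2^{k_i}\rho_i(I)\le1. \tag{1}$$
By Lemma 2.2, this implies that $k_i\le q$ and that every atom with $k_i>L$ vanishes. Enlarging $I$ can only decrease $\rho_i(I)$, so no bound is ever withdrawn. To improve the bounds, the algorithm builds a nonnegative combination of rows from $I$ that is small on $P(I)$ although some of its coefficients are large.

### 3.1. The algorithm

Let $\hat A$ be the matrix with rows $2^{k_i}a_i$. A *basis* $B$ is a list of $d$ indices of independent rows. Its *tableau* is $T=\hat A\hat A_B^{-1}$, with rows $T_i$. The basis is chosen by the data structure of Section 4. After an increment of some $k_i$, that structure performs *pivots*, each exchanging one index of $B$. When it has finished, all entries of $T$ are at most 8 in absolute value.

We keep a matrix $G=\sum_i g_ia_i^Ta_i$. Initially $g_i=1$ for $i\le d$ and $g_i=0$ otherwise. Whenever $B$ or $k$ changes, $g_i$ is raised to $4^{k_i}$ for all $i\in B$. Thus $G$ never decreases, and $g_i\le4^{k_i}$.

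We also keep a set $S\subseteq I$, with positive numbers $\lambda_j,y_j,\tau_j$ for $j\in S$. The $\lambda_j$ are the coefficients of the combination, and $y_j$ is a lazily updated copy of $\lambda_j$. Put
$$w_j=\frac{y_j^2}{\tau_j},\qquad H=G+\sum_{j\in S}w_ja_j^Ta_j,\qquad v=H^{-1}\sum_{j\in S}y_ja_j^T,\qquad \nu_i=\|a_i\|_{H^{-1}},$$
$$\sigma_j=w_j\nu_j^2,\qquad r_j=\frac{w_j\nu_j}{y_j},\qquad z_j=\frac{|y_j-\lambda_j|}{y_j}.$$
Then $\sigma_j=r_j^2\tau_j<1$, $\ y_j\nu_j=r_j\tau_j$, and $a_i^Ta_i\preceq\nu_i^2H$.

Fix $\beta=10^{-4}$, $\eta=10^{-8}$ and $\tau_0=10^{-17}$. The algorithm, shown in Fig. 1, uses three procedures. In each, $H$, $\nu_i$ and $\sigma_i$ have their values at the time of the call.

- COMPENSATE$(i,t)$: subtract $t\,w_ja_jH^{-1}a_i^T$ from $\lambda_j$, for every $j\in S$.
- PUSH$(i)$: put $t=\eta/\nu_i$ and call COMPENSATE$(i,t)$. If $i\notin S$, insert it with $y_i=\lambda_i=w_i=0$. Add $t$ to $y_i$ and $\lambda_i$, add $t/\nu_i$ to $w_i$, and set $\tau_i=y_i^2/w_i$.
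- DROP$(i)$: put $t=-\lambda_i/(1-\sigma_i)$, call COMPENSATE$(i,t)$, and remove $i$ from $S$.

> **Algorithm** HORN
>
> *Input:* A homogenized set $C$ of Horn constraints.
> *Output:* "consistent" or "inconsistent".
>
> Let $I$ consist of the inequalities that form a constraint by themselves. Set $k=0$, $B=(1,\dots,d)$ and $S=\emptyset$. Repeatedly apply the first rule whose test succeeds.
>
> 1. If $\|T_i\|_1\le1/3$ for some $i$, or $y_i\ge N^22^{k_i}$ for some $i\in S$, increment $k_i$ and update $B$ and $G$. If $i$ is an atom and now $k_i=L+1$, *mark* it. If this marks the last unmarked disequation of a constraint, return "inconsistent" when the constraint is negative, and otherwise add its inequality to $I$.
> 2. If $r_j\ge7/2$ for some $j\in S$, double $\tau_j$.
> 3. If $z_j\ge\beta$ for some $j\in S$, set $y_j:=\lambda_j$.
> 4. If $r_j\le3/10$ for some $j\in S$:
>    (a) if $\tau_j\ge2\tau_0$, halve $\tau_j$;
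>    (b) otherwise, if $a_jv/\nu_j\le-3/2$, call PUSH$(j)$;
>    (c) otherwise call DROP$(j)$.
> 5. If $a_iv/\nu_i\le\eta$ for some $i\in I$, call PUSH$(i)$.
> 6. Return "consistent".

*Fig. 1. The consistency algorithm.*

The computation is approximate. Section 4 guarantees the following at each step, given that the bounds of this section have held up to that step.

- **(A)** The quantities $\|T_i\|_1$, $r_j$ and $a_iv/\nu_i$ are tested with absolute error at most $\eta/2$. All other tests are exact.
- **(B)** Only PUSH and DROP round the values $y_j,\tau_j,\lambda_j$. The relative errors are at most $N^{-c}$, where $c$ is as large a constant as we wish.

In particular, $r_j\ge3$ when Rule 2 is applied, and all $r_j\le4$ when it is passed over. Likewise $r_j\le1/3$ when Rule 4 is applied, and all $r_j\ge1/4$ when it is passed over.

### 3.2. Correctness

Put
$$\bar a=\sum_{j\in S}\lambda_ja_j,\qquad E=\sum_{j\in S}\frac{(y_j-\lambda_j)^2}{w_j}+\|\bar a\|_{G^{-1}}^2 .$$
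The $j$th summand equals $\tau_jz_j^2$. Since $\|v\|_H^2=\sum_j(y_j-\lambda_j)a_jv+\bar av$, the Cauchy–Schwarz inequality gives $\|v\|_H^2\le E$.

**Lemma 3.1.** *Before rounding, PUSH$(i)$ and DROP$(i)$ increase $E$ by at most $2t\,a_iv+t^2\nu_i^2$. They change each remaining $y_j-\lambda_j$ by at most $|t|\nu_ir_jy_j$.*

**Proof.** Let $f=tH^{-1}a_i^T$. Perform COMPENSATE$(i,t)$ and add $t$ to both $y_i$ and $\lambda_i$, keeping all $w_j$ fixed. A newly inserted index contributes a zero summand to $E$.

Each old difference $y_j-\lambda_j$ increases by $w_ja_jf$, which has absolute value at most $|t|\nu_iw_j\nu_j=|t|\nu_ir_jy_j$. The vector $\bar a^T$ increases by $Hf-(H-G)f=Gf$. Hence $E$ changes by
$$2\sum_{j\in S}(y_j-\lambda_j)a_jf+2\bar af+f^THf=2t\,a_iv+t^2\nu_i^2 .$$
In PUSH, the increase of $w_i$ cannot increase $E$. In DROP, the new value of $\lambda_i$ is $\lambda_i+t(1-\sigma_i)=0$, so removing $i$ only deletes a nonnegative summand. □

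In the coordinates $\hat u=\hat A_Bu$, the form $H$ has the matrix
$$\hat H=\sum_i(g_i+w_i)4^{-k_i}T_i^TT_i,$$
where $w_i=0$ for $i\notin S$. The basic rows give $\hat H\succeq\mathrm{Id}$. Also $4^{k_i}\nu_i^2=T_i\hat H^{-1}T_i^T$.

**Lemma 3.2.** *For all $j\in S$ we always have $\tau_0\le\tau_j\le17$, $z_j\le2\beta$ and $y_j\le N^{O(1)}2^{k_j}$. Whenever Rule 1 is passed over, every row satisfies*
$$N^{-O(1)}\le2^{k_i}\nu_i\le N^{O(1)}. \tag{2}$$

**Proof.** We use induction on the steps.

Rule 2 has $\tau_j=\sigma_j/r_j^2\le1/9$, and Rule 4(a) respects the lower bound. PUSH increases $\tau_i$ by at most $\eta$, because
$$\frac{(y+t)^2}{w+t/\nu}\le\frac{y^2}{w}+t\nu. \tag{3}$$
Before a PUSH on an index of $S$, either $\tau_i<2\tau_0$, or $r_i\ge1/4$ and so $\tau_i\le16$. Also $w_i\le4y_i/\nu_i$, so the new $\tau_i$ is at least $\eta/4$. A new index gets $\tau_i=\eta$.

In DROP we have $y_i\nu_i\le2\tau_0/3$, $\sigma_i\le\tau_0$ and $z_i<\beta$, so $|t|\nu_i\le\tau_0$. Both procedures are called only when all $z_j<\beta$ and all $r_j\le4$. By Lemma 3.1 they leave $z_j\le\beta+4\eta$. These estimates leave room for the rounding in (B).

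When Rule 1 is passed over, $y_j<N^22^{k_j}$ for $j\in S$ and $1/4\le\|T_i\|_1\le8d$ for all $i$. Hence $\mathrm{Id}\preceq\hat H\preceq N^{O(1)}\mathrm{Id}$, which gives (2). The next step multiplies a value $y_j$ by at most $1+2\beta$, or adds $\eta/\nu_j\le N^{O(1)}2^{k_j}$ to it. Rule 1 only increases the exponents. This proves the bound on $y_j$. □

To measure progress, define
$$F(y,w)=\ln\det\Big(G+\sum_{j\in S}w_ja_j^Ta_j\Big)+\sum_{j\in S}\frac{y_j^2}{w_j},\qquad\Lambda(y)=\min_{w>0}F(y,w).$$
A zero coordinate of $y$ means that the index is absent. The minimum exists, since $F\to\infty$ when some $w_j$ tends to $0$ or $\infty$. The function $\Lambda$ is nondecreasing in $y$ and in $G$.

**Lemma 3.3.** *Let $t>0$.*

*(a) If all $r_j\ge1/4$ and $t\nu_i\le1$, then $\Lambda(y+te_i)\ge\Lambda(y)+t\nu_i/5$.*

*(b) If all $r_j\le4$, $t\le y_i$ and $t\nu_i\le1/20$, then $\Lambda(y-te_i)\ge\Lambda(y)-10t\nu_i$.*

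**Proof.** Let $y'$ be the modified vector and $w'$ a minimizer for it, with associated $H'$ and $\nu'_j$. Differentiation gives $w'_j=y'_j/\nu'_j$.

(a) Let $\mu\ge1$ be least with $H'\preceq\mu H$. Then $\nu'_j\ge\nu_j/\sqrt\mu$ for every row. Since $y_j/\nu_j\le4w_j$,
$$H'\preceq G+\sqrt\mu\Big(4\sum_{j\in S}w_ja_j^Ta_j+\frac t{\nu_i}a_i^Ta_i\Big)\preceq5\sqrt\mu\,H .$$
Thus $\mu\le25$ and $\nu_i'\ge\nu_i/5$. Now replace $y'_i$ by $y_i$ and multiply $w'_i$ by $y_i/y'_i$. The determinant does not increase, and the $i$th summand falls from $y'_i\nu'_i$ to $y_i\nu'_i$. So $\Lambda(y)\le\Lambda(y')-t\nu'_i$.

(b) Let $\mu\ge1$ be least with $H\preceq\mu H'$. Then $\nu'_j\le\sqrt\mu\,\nu_j$ for every row. Since $y_j/\nu_j\ge w_j/4$,
$$H'\succeq\mu^{-1/2}\Big(G+\frac14\sum_{j\in S}w_ja_j^Ta_j-\frac t{\nu_i}a_i^Ta_i\Big)\succeq\frac{H}{5\sqrt\mu}.$$
Thus $\mu\le25$ and $\nu'_i\le5\nu_i$. Now add $t$ to $y'_i$ and $t/\nu'_i$ to $w'_i$. The logarithm of the determinant grows by at most $t\nu'_i$, and by (3) so does the $i$th summand. So $\Lambda(y)\le\Lambda(y')+2t\nu'_i$. □

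Our potential, evaluated at the current $y$ and $w$, is
$$\Phi=20\Lambda-F+\ln\det G-10^7E-\tfrac12\eta|S| .$$

**Lemma 3.4.** *Rule 1 does not decrease $\Phi$. Each application of Rules 2–5 increases it by at least $\tau_0/100$.*

**Proof.** We write $\Delta$ for the change in one step, and first ignore rounding.

*Rule 1.* The matrix $G$ receives positive semidefinite rank-one increments. So $\Lambda$ does not decrease and $E$ does not increase. Since $H\succeq G$, each increment raises $\ln\det H$ by no more than it raises $\ln\det G$.

*Rule 2.* The weight $w_j$ is halved, and $\sigma_j\ge9\tau_j$. Thus $\Delta F=\ln(1-\sigma_j/2)+\tau_j\le-3.5\tau_j$ and $\Delta E\le4\beta^2\tau_j$. So $\Delta\Phi\ge3\tau_j$.

*Rule 3.* Here $\Delta E=-\tau_jz_j^2$.

- If $y_j$ increases, then $\Delta\Lambda\ge0$ and $\Delta F\le\sigma_j(2z_j+z_j^2)\le48\tau_jz_j$.
- If $y_j$ decreases, then $\Delta F\le0$. As $y_j\nu_j=\sqrt{\sigma_j\tau_j}<5$, Lemma 3.3(b) applies with $t=z_jy_j$ and gives $\Delta\Lambda\ge-40\tau_jz_j$.

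In both cases $\Delta\Phi\ge\tau_jz_j(10^7z_j-800)\ge\tau_0/50$.

*Rule 4(a).* The weight $w_j$ is doubled, and $\sigma_j\le\tau_j/9$. Thus $\Delta F\le\sigma_j-\tau_j/2\le-\tau_j/3$ and $\Delta E\le0$.

*Rule 4(b).* Every PUSH has $\Delta F\le2\eta$, by (3), and $\Delta\Lambda\ge0$. Here $a_jv\le-\nu_j$, so Lemma 3.1 gives $\Delta E\le-\eta$. Hence $\Delta\Phi\ge\eta$.

*Rule 4(c).* Here $a_jv\ge-2\nu_j$ and $-\tau_0\le t\nu_j<0$, so $\Delta E\le5\tau_0$. Also $\Delta F\le0$, and $\Delta\Lambda\ge-7\tau_0$ by Lemma 3.3(b). The set $S$ loses an element, so $\Delta\Phi\ge\eta/2-(140+5\cdot10^7)\tau_0\ge\eta/4$.

*Rule 5.* Here $a_iv\le2\eta\nu_i$, so $\Delta E\le5\eta^2$. Lemma 3.3(a) gives $\Delta\Lambda\ge\eta/5$. Hence $\Delta\Phi\ge4\eta-2\eta-\eta/2-\eta/2=\eta$.

It remains to consider relative rounding errors of size $\xi$. They change $F$ by $O(M\xi)$. They change $\Lambda$ by $O(d\xi)$, because $\Lambda$ is monotone and scaling $w$ shows that $\Lambda((1+\xi)y)\le\Lambda(y)+2d\xi$. They change $E$ by $N^{O(1)}\xi$, because $\lambda_j\|a_j\|_{G^{-1}}\le\lambda_j2^{-k_j}\|T_j\|_2\le N^{O(1)}$. By (B), the total effect on $\Phi$ is less than $\tau_0/100$. □

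**Lemma 3.5.** *Inequality (1) always holds, and $E=O(N)$. Rule 1 is applied at most $Mq$ times, and Rules 2–5 are applied $O(dq)$ times in total.*

**Proof.** Initially (1) holds and $\Phi=0$. Suppose that (1) has held so far, so that all $k_i\le q$. Taking $w_j=My_j^2$ and using Lemma 3.2, we get
$$\Lambda\le d\ln(N^{O(1)}4^q)+1=O(dq).$$
Since $F\ge\ln\det G$, we have $0\le\Phi\le20\Lambda-10^7E$. This bounds $E$, and by Lemma 3.4 it bounds the number of applications of Rules 2–5.

Consider the next application of Rule 1, and let $u\in P(I)$. We must show that $2^{k_i}|a_iu|\le1/2$.

If the first test succeeded, then $\|T_i\|_1\le1/2$. Since $\|\hat A_Bu\|_\infty\le1$, the claim follows.

If the second test succeeded, note that $\|u\|_G^2\le M$ by (1), and that all terms of $\bar au$ are nonnegative. Therefore
$$0\le\lambda_ia_iu\le\bar au\le\sqrt{EM}=O(N).$$
Since $\lambda_i\ge N^22^{k_i}/2$, the claim follows again. □

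**Theorem 3.1.** *If HORN returns "inconsistent", then $C$ is inconsistent.*

**Proof.** By (1) and Lemma 2.2(b), every marked atom vanishes on $I$. Lemma 2.1(a) shows inductively that $K(I)$ contains all solutions, and then justifies the answer. □

**Theorem 3.2.** *If HORN returns "consistent", then the marked atoms are exactly those that vanish on $I$, and $C$ is consistent.*

**Proof.** Rule 5 was passed over, so $a_jv\ge\eta\nu_j/2$ for all $j\in I$. Consequently, every point $v+f$ with $\|f\|_H\le\eta/2$ satisfies all inequalities $a_ju\ge0$ with $j\in I$.

The unit rows of $A$ give $\|u\|_\infty\le8\sqrt d\,\|u\|_H$ for every $u$, and $\|v\|_H^2\le E=O(N)$. So the points $v+f$ belong to $P(I)$ after division by $N^{O(1)}$.

For any row $i$, one of the two choices $f=\pm\eta H^{-1}a_i^T/(2\nu_i)$ gives $|a_i(v+f)|\ge\eta\nu_i/2$. By (2), $\rho_i(I)\ge2^{-k_i}N^{-O(1)}$. An unmarked atom has $k_i\le L$, and hence $\rho_i(I)>2^{L-q}$. By Lemma 2.2(c), it does not vanish.

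Every constraint has its inequality in $I$ or has an unmarked disequation, so Lemma 2.1(b) applies. □

## 4. Counting bit operations

The tableau has small entries, but errors in it cannot simply be carried forward, because each increment of $k_i$ may double them. We therefore keep tableaux at several precisions. A tableau with about $s$ digits responds only to changes of $s$ in an exponent, and it obtains fresh digits from the next more precise tableau.

Let $h=\lceil\log_2^2N\rceil$ and $p=c_1h$, where $c_1$ is a large constant. The constants in $O(h)$ and $O(s+h)$ below do not depend on $c_1$. Errors of matrices are measured entrywise.

### 4.1. Maintaining the tableau

Let $J$ be least with $2^J>q$. For $0\le\ell\le J$, write $s=2^\ell$. *Level $\ell$* uses the exponents $k_i^\ell=s\lfloor k_i/s\rfloor$ and has its own basis, initially $(1,\dots,d)$. It stores an approximation $\tilde T$ to its exact tableau $T$, with $2sp$ fractional bits. Level $J$ never changes and stores $A$ exactly. Level 0 supplies the basis and tableau of Section 3.

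After $k_i$ is incremented, we visit the levels for which $s$ divides $k_i$, in increasing order. At each such level we do two things.

1. *Scale* row $i$ by $2^s$. If $i$ is nonbasic, this multiplies $T_i$ by $2^s$. If $i$ is basic, it divides the corresponding column by $2^s$, except for the entry 1 in row $i$.
2. While the largest absolute value in $\tilde T$ exceeds $2^{s+1}$, *pivot* on an entry $(j,l)$ attaining it. The exact tableau changes by
$$T\leftarrow T-T_{\cdot l}\,(T_j-e_l^T)/T_{jl}. \tag{4}$$

For a nonbasic scaling, the row $T_i$ is first recomputed to higher accuracy. For a pivot, so are the row and column used in the correction term of (4). We now describe this recomputation.

Let $B$ be the basis at level $\ell$, and let $B'$ and $T'$ be the basis and exact tableau at level $\ell+1$. Let $\Gamma$ be the diagonal matrix of ratios between the current row scales of the two levels. Its diagonal entries lie in $[1,2^{2s}]$. Put $X=\Gamma T'$. Then
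$$T=XX_B^{-1},\qquad Y:=X_B^{-1}=\Gamma_{B'}^{-1}T_{B'},$$
where $\Gamma_{B'}$ is the diagonal submatrix indexed by $B'$. The stored tableaux therefore give approximations $\tilde X$ and $\tilde Y$. We use the required row or column of
$$T^\sharp=\tilde T+(\tilde X-\tilde T\tilde X_B)\tilde Y. \tag{5}$$
Evaluated by matrix–vector products, a row takes $O(d^2)$ arithmetic operations and a column takes $O(Md)$.

**Lemma 4.1.** *For any sequence of increments with all $k_i\le q$, the following hold at each level.*

*(a) The error of $\tilde T$ is at most $2^{-sp}$.*

*(b) There are at most $dq/s$ pivots and basic scalings in total.*

*(c) The entries of $T$ have absolute value at most $2^{O(s+h)}$, and at most $2^{s+2}$ between visits.*

*The total cost of all levels is $\tilde O(Md^2q)$ bit operations.*

**Proof.** We use induction on the operations. Assume that (a) has held so far at all levels. Then each chosen pivot has true absolute value at least $2^s$, and at least half the largest absolute value in $T$.

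*Part (b).* The absolute determinant of the scaled basic rows starts at 1. A nonbasic scaling leaves it unchanged. A pivot or a basic scaling multiplies it by at least $2^s$. By Hadamard's inequality it never exceeds $2^{dq}$.

*Part (c).* The bound between visits follows from the stopping condition. Let $\pi_1,\dots,\pi_r$ be the absolute values of the pivots in one visit, up to and including the one about to be made. Then $\pi_1\le2^{2s+2}$ and $r\le dq$.

The product of the last $j$ pivots is a ratio of basis determinants. It is therefore the absolute value of a minor, of order at most $j$, of the tableau preceding those pivots. By Hadamard's inequality it is at most $(2\sqrt j\,\pi_{r-j+1})^j$.

Let $\alpha_j$ be the mean of the binary logarithms of the last $j$ pivots. We have shown that
$$\alpha_j\le\log_2\pi_{r-j+1}+\log_2(2\sqrt j).$$
For $j\ge2$, substitute $\log_2\pi_{r-j+1}=j\alpha_j-(j-1)\alpha_{j-1}$. This gives
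$$\alpha_{j-1}\le\alpha_j+\frac{\log_2(2\sqrt j)}{j-1}.$$
Summing, and using $\alpha_r\le\log_2\pi_1+\log_2(2\sqrt r)$, we obtain $\log_2\pi_r=\alpha_1\le2s+O(h)$. The entries of the current tableau are at most $2\pi_r$ in absolute value.

*Part (a).* Write $D=\tilde T-T$ and $\Xi=\tilde X-X$. From $TX_B=X$ and $X_BY=\mathrm{Id}$ we get
$$T^\sharp-T=-DX_B(\tilde Y-Y)+(\Xi-\tilde T\Xi_B)\tilde Y .$$
Both $D$ and $\tilde Y-Y$ are at most $2^{-sp}$ entrywise. By (a) at the next level, $\Xi$ is at most $2^{2s-2sp}$. Thus the error of $T^\sharp$ is at most $2^{O(s+h)-2sp}$.

A nonbasic scaling replaces a row by one with an error of this order. A basic scaling adds only a rounding error. A pivot adds a correction computed with an error of this order, since $|T_{jl}|\ge1$. So errors accumulate additively. There are at most $2N$ operations at the level, and
$$2N\cdot2^{O(s+h)-2sp}\le2^{-sp}$$
when $c_1$ is large. This also covers the initial rounding of $A$.

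*Cost.* There are at most $Mq/s$ nonbasic scalings. Each takes $O(d^2)$ arithmetic operations, since only the changed row must be searched for a large entry. The other operations number at most $dq/s$ and take $O(Md)$ each. All numbers have $O(sp)$ bits. Each level therefore costs $\tilde O(Md^2q)$, and there are $O(\log q)$ levels. □

### 4.2. Implementing the rules

We store $y_j,\tau_j,\lambda_j$ in floating point with $p$-bit mantissas. Their exponents need $O(\log N)$ bits, by Lemma 3.2 and the bound on the number of steps. We also store approximations to $W=\hat H^{-1}$ and to the $M$ numbers $4^{k_i}\nu_i^2$.

**Lemma 4.2.** *These approximations can be maintained with error $2^{O(h)-p/2}$, at a total cost of $\tilde O(Md^2q)$ bit operations.*

**Proof.** We raise $g_i$ just before the pivot or basic scaling at level 0 that requires it. Then $\mathrm{Id}\preceq\hat H\preceq2^{O(h)}\mathrm{Id}$ at all times. A nonbasic scaling does not change $\hat H$. There are $O(dq)$ other changes, of two kinds.

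If one weight $g_i$ or $w_i$ changes, then $\hat H$ receives an increment $\delta T_i^TT_i$, and
$$W\leftarrow W-\frac{\delta\,(WT_i^T)(WT_i^T)^T}{1+\delta\,T_iWT_i^T}. \tag{6}$$
The denominator is an eigenvalue of the old inverse times the new matrix $\hat H$. It is therefore at least $2^{-O(h)}$.

A pivot or basic scaling multiplies $\hat A_B$ on the left by $\mathrm{Id}+e_lf$. Here $f=T_j-e_l^T$ for a pivot and $f=e_l^T$ for a scaling. Then
$$W\leftarrow W+e_l(fW)+(Wf^T)e_l^T+(fWf^T)e_le_l^T. \tag{7}$$

In both cases the correction is determined by one product of $W$ with a vector. Suppose that the stored matrix $\tilde W$ has error at most $2^{-p/2}$. We compute this product using
$$2\tilde W-\tilde W\hat H\tilde W=W-(\tilde W-W)\hat H(\tilde W-W),$$
applying $\hat H$ through the stored tableau. This takes $O(Md)$ operations and has error $2^{O(h)-p}$. So the corrections in (6) and (7) have error $2^{O(h)-p}$. Their $O(dq)$ errors, including rounding to $p$ fractional bits, sum to less than $2^{-p/2}$. This maintains the assumption on $\tilde W$.

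The numbers $4^{k_j}\nu_j^2=T_jWT_j^T$ are updated along with (6), in $O(Md)$ operations for all $j$ together. Again the errors add. A change of coordinates does not affect $\nu_j$. After an increment of $k_j$, we recompute its number directly from $\tilde T_j$ and $\tilde W$ in $O(d^2)$ operations. These values are never used to update $\tilde W$, so their errors are not amplified.

The total is $O(dq\cdot Md+Mq\cdot d^2)$ operations on $O(p)$-bit numbers. □

**Theorem 4.1.** *Consistency of a set of Horn constraints over the reals can be decided deterministically in $\tilde O((m+n)n^3b)$ bit operations.*

**Proof.** We keep a list of the rows that pass a test of Rule 1. After a nonbasic scaling, only that row is retested. After any other operation, all rows are retested in $O(Md)$ operations. Marking is handled with one counter per constraint.

Rules 2–6 are examined $O(dq)$ times. Put $\hat y_j=2^{-k_j}y_j$. The quantities needed are obtained from
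$$\hat v:=\hat A_Bv=W\sum_{j\in S}\hat y_jT_j^T,\qquad \frac{a_iv}{\nu_i}=\frac{T_i\hat v}{2^{k_i}\nu_i},\qquad r_j=\frac{\hat y_j\,2^{k_j}\nu_j}{\tau_j}.$$
The correction in COMPENSATE, relative to $y_j$, is
$$(\hat y_j/\tau_j)\,(2^{-k_i}t)\,T_jWT_i^T .$$
All of these can be evaluated in $O(Md)$ operations.

By Lemma 3.2, every factor is at most $N^{O(1)}$ and every denominator is at least $N^{-O(1)}$. The absolute errors are therefore $2^{O(h)-p/2}$. Since $z_j\le2\beta$, this gives the same relative accuracy for the new $\lambda_j$. The new $y_i$ and $\tau_i$ in PUSH are formed from positive quantities by sums, products and quotients, so they have this relative accuracy as well. For large $c_1$, conditions (A) and (B) follow.

Theorems 3.1 and 3.2 give correctness. By Lemmas 3.5, 4.1 and 4.2, the cost is $\tilde O(Md^2q)=\tilde O((m+n)n^3b)$. □

**Theorem 4.2.** *If $C$ is consistent, a rational solution can be found within the same bound. It satisfies all inequalities in the final set $I$ and all unmarked disequations.*

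**Proof.** Solve $\hat A_Bu=\hat v$ exactly for the computed approximation of $\hat v$, and write $u=(x,u_d)$. By (2) and the proof of Theorem 3.2,
$$\|u\|_\infty\le N^{O(1)},\qquad a_iu\ge2^{-k_i}N^{-O(1)}\quad(i\in I).$$
Hence $c_ix\ge2^{-L}N^{-O(1)}$ for unmarked $i\in I$. For marked $i$, Lemma 2.2(c) gives $|c_ix|\le2^{2L-q}N^{O(1)}$.

Let $V$ be the common kernel of the marked rows $c_i$. Choose a nonsingular submatrix of maximum order in these rows, and change the corresponding coordinates of $x$ so that $x\in V$. By Cramer's rule, each $c_ix$ changes by at most $2^{4L-q}N^{O(1)}$. Thus $c_ix>0$ still holds for unmarked $i\in I$.

The same submatrix gives an integer basis $f_1,\dots,f_r$ of $V$ with $O(L)$-bit entries. Clear the denominators of $x$ and multiply it by $2^{O(q)}$, so that adding any combination $\sum_l\mu_lf_l$ with $0\le\mu_l\le M$ preserves these strict inequalities.

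For $l=1,\dots,r$, add $\mu_lf_l$ to $x$, choosing $\mu_l\in\{0,\dots,M\}$ so that $c_ix\ne0$ for every atom with $c_if_l\ne0$. Each atom excludes at most one value. An unmarked atom is not identically zero on $K(I)\subseteq V$, so it ends with $c_ix\ne0$. The resulting $x$ solves the homogenized set, and we divide by $x_0>0$.

After scaling its rows and its last column by powers of two, $\hat A_B$ is an integer matrix whose minors have $O(q)$ bits. With fraction-free elimination [1], the whole construction takes $O(Md^2)$ operations on $\tilde O(q)$-bit integers. □

## 5. Horn constraints with integer variables

We return to inhomogeneous constraints. In this section $k$ is fixed, the first $k$ variables range over the integers, and the others range over the reals.

It is not enough to run Lenstra's algorithm on the final polyhedron, since fixing the integer variables may falsify further disequations. We show that either the polyhedron is wide enough to avoid this, or there are only $O(m)$ cases to consider.

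For a convex body $Q\subset\mathbb R^k$, let $\operatorname{wd}_f(Q)=\max_Qfz-\min_Qfz$. The *lattice width* of $Q$ is the minimum of $\operatorname{wd}_f(Q)$ over nonzero integer rows $f$. By Khinchine's flatness theorem (see [13]), there is a constant $\phi_k$ such that every convex body of lattice width greater than $\phi_k$ has an integer point in its interior.

**Lemma 5.1.** *If $Q$ has lattice width greater than $(km+2)\phi_k$, then for any $m$ hyperplanes there is an interior integer point of $Q$ on none of them.*

**Proof.** Put $t=km+2$. For $y\in Q$, the body $Q_y=(1-1/t)y+Q/t$ lies in $Q$. The points $y$ for which $Q_y$ meets a given hyperplane lie in a slab, whose width is $1/(t-1)$ times the width of $Q$ in that direction.

The two cones over a largest section of $Q$ parallel to the slab show that the slab contains at most a fraction $k/(t-1)$ of the volume of $Q$. Since $mk/(t-1)<1$, some $Q_y$ misses all the hyperplanes. Its lattice width exceeds $\phi_k$, so it has an interior integer point. □

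**Lemma 5.2.** *Let $P$ be a polytope whose projection $Q$ on the first $k$ coordinates is full-dimensional. Let $g$ be an affine function that is not identically zero on $P$. The interior points $z$ of $Q$ for which $g$ vanishes on the whole fibre $P_z$ lie in one hyperplane.*

**Proof.** For interior $z$, the fibre $P_z$ meets the relative interior of $P$. Its affine hull is therefore the fibre of $\operatorname{aff}P$ over $z$. These affine fibres have the form $\theta(z)+U$, where $\theta$ is an affine map and $U$ is a fixed subspace.

If $g$ is not constant along $U$, it vanishes on no such fibre. Otherwise it vanishes on the fibre exactly when $g(\theta(z))=0$, and $g\circ\theta$ is not identically zero. □

**Theorem 5.1.** *There is an absolute constant $c$ such that, for every fixed $k$, consistency of Horn constraints with $k$ integer variables can be decided deterministically in $m^{k+c}\operatorname{poly}_k(n,b)$ bit operations.*

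**Proof.** We first bound the variables. Given a solution, choose a true atom from each constraint, and replace each chosen disequation by the strict inequality that holds. The weak version of this system defines a polyhedron. It is the sum of a polytope and a cone, generated by points and integer rays of encoding length $\operatorname{poly}(n,b)$ [20].

Write the solution as a point of the polytope plus a positive combination of at most $n$ rays. Subtract integers from the coefficients to bring them into $(0,1]$. This preserves integrality and every strict inequality. We may therefore add the bounds $|x_j|\le2^{\operatorname{poly}(n,b)}$ to $C$.

Now run HORN with all variables real. If it reports inconsistency, or if $k=0$, we are done. Otherwise its final inequalities define a polytope $P$ containing all solutions. By Theorem 4.2, each constraint either holds throughout $P$ or has a disequation whose affine function is not identically zero on $P$. Let $Q$ be the projection of $P$ on the integer coordinates.

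Following [17], we find an approximately narrowest integer direction for $Q$. By successive linear optimizations over $P$, we find either a nonzero integer row $f$ that is constant on $Q$, or affinely independent points $z_0,\dots,z_k$ that are projections of vertices.

In the second case, as long as some point of $Q$ has a barycentric coordinate of absolute value greater than 2, we replace the corresponding $z_l$ by a projected vertex with this property. Each replacement at least doubles the volume of the simplex, so there are $\operatorname{poly}_k(n,b)$ replacements. At the end, every row $f$ satisfies
$$\max_l|f(z_l-z_0)|\le\operatorname{wd}_f(Q)\le4\sum_l|f(z_l-z_0)| .$$
Apply basis reduction [16] to the lattice of vectors $(f(z_l-z_0))_{l=1}^k$ with $f$ integral. This gives a nonzero integer row $f$ for which $\operatorname{wd}_f(Q)$ is at most $\gamma_k$ times the lattice width, where $\gamma_k$ depends only on $k$.

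Suppose that $\operatorname{wd}_f(Q)>\gamma_k(km+2)\phi_k$. By Lemmas 5.1 and 5.2, there is an integer point $z\in Q$ such that none of the selected disequations is identically false on $P_z$. By (F), $P_z$ contains a solution, and we answer "consistent".

Otherwise $fz$ takes $O_k(m)$ integer values on $Q$. Make $f$ primitive and complete it to a unimodular matrix. For each of these values, substitute it for the new coordinate $fz$ and recurse with $k-1$ integer variables. Substitution preserves the Horn form and the number of atoms.

The recursion has $O_k(m^k)$ nodes and depth at most $k$. Vertices of $P$ have encoding length polynomial in $n$ and the current coefficient length, independently of $m$. All coefficients therefore have length $\operatorname{poly}_k(n,b)$. Each node makes one call to HORN and solves $\operatorname{poly}_k(n,b)$ linear programs, which gives the stated bound. □

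The Strong Exponential Time Hypothesis (SETH) [8] states that for every $\delta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 5.2.** *Assume SETH, and fix $k\ge2$ and $\varepsilon\in(0,1)$. Consistency of Horn constraints with $k$ integer variables cannot be decided in time $m^{k-\varepsilon}\operatorname{poly}(n,b)$.*

**Proof.** Split the variables of an $r$-CNF formula into $k$ blocks of size $s=\lceil\nu/k\rceil$, padding if necessary. For block $l$, introduce an integer variable $z_l$ with $0\le z_l\le2^s-1$, and real variables $x_{l1},\dots,x_{ls}$. For each $t\in\{0,\dots,2^s-1\}$ with binary digits $t_1,\dots,t_s$, and each $j\le s$, add
$$z_l\ne t\ \vee\ x_{lj}\le t_j,\qquad z_l\ne t\ \vee\ x_{lj}\ge t_j .$$
These constraints force the $x_{lj}$ to be the digits of $z_l$. Each clause of the formula can now be written as one linear inequality.

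The resulting set is consistent exactly when the formula is satisfiable. It has $m=2^s\operatorname{poly}(\nu)$ and $n,b=O(\nu)$. The assumed algorithm would decide the formula in time $2^{(1-\varepsilon/k)\nu}\operatorname{poly}(\nu)$ for every fixed $r$, contradicting SETH. □

## 6. Future research

We leave three questions open.

- Can fast matrix multiplication reduce the bound for $m=O(n)$ to about $n^{\omega+1}b$? The obstacle in our method is that the products in (5) are requested one at a time.
- What is the exact exponent of $m$ when there are $k$ integer variables? Theorems 5.1 and 5.2 determine it only up to an additive constant.
- Can the same approach exploit sparse rows, as found in temporal constraints? Our algorithm stores dense tableaux and does not improve the specialized Ord-Horn bounds of [14].
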